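\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newcommand{\F}{\mathbb{F}_p}

\begin{document}

\title{Breaking the square-root barrier with semidefinite hierarchies for the stable set problem for Paley graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lov\'asz theta function bounds the stability number of the Paley graph of prime order $p$ by $\sqrt p$. Several semidefinite hierarchies give better bounds in computations, but their asymptotic behavior has remained unclear.

We prove that level $t$ of the block-diagonal hierarchy of Gvozdenovi\'c, Laurent and Vallentin has value $2^{-\Theta(t)}\sqrt p$ whenever $C\log\log p\le t\le\log p$. Thus $O(\log\log p)$ levels of this hierarchy, and hence of the Lasserre hierarchy, give the bound $o(\sqrt p)$, and $\delta\log p$ levels save a power of $p$ for every $\delta>0$.

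We also show that the exact subgraph hierarchy and its vertex-transitive variant first reach the bound $p^{1/2-\gamma}$ at level $p^{1/2+\gamma+o(1)}$, for all small $\gamma>0$.
\end{abstract}

\section{Introduction}

A set of pairwise non-adjacent vertices of a graph $G$ is called stable, and the stability number $\alpha(G)$ is the largest size of such a set. The Lov\'asz theta function $\vartheta(G)$~\cite{Lov} is an upper bound on $\alpha(G)$ given by a semidefinite program (SDP). It is the starting point of the hierarchies of Lov\'asz and Schrijver~\cite{LS} and Lasserre~\cite{Las}, of the block-diagonal hierarchy $L^t$ of Gvozdenovi\'c, Laurent and Vallentin~\cite{GLV}, and of the exact subgraph hierarchy (ESH) of Adams, Anjos, Rendl and Wiegele~\cite{AARW}.

The Paley graphs $P_q$ are a standard test for these hierarchies. They satisfy $\vartheta(P_q)=\sqrt q$, and for square $q$ this equals $\alpha(P_q)$. For primes $p$, the polynomial method does better. Hanson and Petridis~\cite{HP} gained a factor $\sqrt2$, and Cochrane~\cite{Coc} recently proved $\alpha(P_p)=O(p^{2/5})$.

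The evidence that SDPs also do better is numerical. It was obtained for the block-diagonal hierarchy in~\cite{GLV,KM} and for the second Lasserre level by Kunisky and Yu~\cite{KY}, who also proved the lower bound $\Omega(p^{1/3})$ for that level. Magsino, Mixon and Parshall~\cite{MMP} fixed one vertex of the stable set and observed values close to $\sqrt{p/2}$. Kunisky~\cite{Kun} showed that fixing $t$ vertices gives a bound of order $2^{-t/2}\sqrt p$, conditionally on a conjecture about smallest eigenvalues. Related open problems are collected in~\cite{RS}. For random graphs, exponential decay in the level is a theorem of Feige and Krauthgamer~\cite{FK}. For Paley graphs, we know of no earlier proof that any of these hierarchies gains even a constant factor over $\sqrt p$ at a level $o(\log p)$.

Gaar and Pucher~\cite{GP} proved that the ESH remains at $\sqrt p$ up to level $(\sqrt p+3)/2$. They introduced the vertex-transitive ESH (VTESH), which first fixes a vertex, and asked for a theoretical comparison with the block-diagonal hierarchy. This question is our starting point.

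\textbf{Contribution and outline } Our main result, Theorem~\ref{main}, gives absolute constants $c,C>0$ such that
\[
\frac{\sqrt p}{5t\,3^t}\le L^t(P_p)\le(\log p)^C\,2^{-ct}\sqrt p\qquad(1\le t\le\log p)
\]
for all large primes $p\equiv1\pmod 4$. The upper bound is the new part. It shows unconditionally that repeatedly fixing vertices gives exponential decay, after a delay of $O(\log\log p)$ levels. We do not prove Kunisky's conjecture. Instead, we allow large eigenvalues and show that most of them shrink when a further vertex is fixed, unless this vertex lies in a small exceptional set.

In Theorem~\ref{esh} we determine the ESH and the VTESH up to a factor $O(\log p)$ at all levels up to $p^{0.52}$. In particular, the VTESH is still at least $\sqrt p/2$ at level $\sqrt p/2$, whereas $L^t(P_p)=o(\sqrt p)$ for some $t=O(\log\log p)$.

Section~\ref{background} collects the background. Section~\ref{density} proves a density version of Cochrane's theorem, and this is where primality is essential. Section~\ref{block} treats the block-diagonal hierarchy and Section~\ref{exact} the two exact subgraph hierarchies. Section~\ref{conclusion} discusses what remains open.

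\textbf{Notation and terminology } Throughout, $p\equiv1\pmod4$ is a sufficiently large prime, $\chi$ is the quadratic character of $\F$, and $\log$ is the natural logarithm. We identify a set $C\subseteq\F$ with the subgraph of $P_p$ that it induces, and $I_C$ is the $p\times p$ diagonal indicator matrix of $C$. The \emph{local graph} $C_a$ arises from $C$ by deleting $a$ and its neighbors. We write $\|\cdot\|_F$ for the Frobenius norm and $(z)_r=z(z-1)\cdots(z-r+1)$. A maximum over an empty set is zero.

\section{Theoretical background}\label{background}

\subsection{Paley graphs}

The graph $P_p$ has vertex set $\F$, and $a,b$ are adjacent if $\chi(a-b)=1$. Multiplication by a non-square maps $P_p$ to its complement. The Seidel matrix $\Sigma=(-\chi(a-b))_{a,b}$ has eigenvalues $0$ and $\pm\sqrt p$.

Put $\Sigma_C=I_C\Sigma I_C$. Let $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$ be the positive eigenvalues of $\Sigma_C$, followed by infinitely many zeros. Interlacing and $\|\Sigma_C\|_F\le|C|$ give the following.

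\begin{obs}\label{eig}
For $C'\subseteq C$ and $i\ge1$ we have $\lambda_i(C')\le\lambda_i(C)\le\min\{\sqrt p,|C|/\sqrt i\}$.
\end{obs}

Weil's bound~\cite[Chapter~11]{IK} states that $|\sum_a\chi(f(a))|\le3\sqrt p$ for every monic quartic $f$ that is not a square. Expanding a fourth power, as in Karatsuba's estimates for double character sums~\cite{Kar}, yields the next inequality.

\begin{obs}\label{weil}
For every $w\in\mathbb R^{\F}$,
\[
\sum_{a}\Bigl(\sum_b w_b\chi(a-b)\Bigr)^4\le3p\|w\|_2^4+3\sqrt p\,\|w\|_1^4.
\]
\end{obs}

\subsection{Block-diagonal hierarchy}

Let $y_S$ be a variable for each $S\subseteq C$ with $|S|\le t+1$, where $y_\emptyset=1$ and $y_S=0$ unless $S$ is stable. Let $A_S(y)$ be the matrix $(y_{S\cup I\cup I'})_{I,I'}$, indexed by the subsets of $C$ of size at most one. Following~\cite{GLV}, $L^t(C)$ is the maximum of $\sum_{a\in C}y_{\{a\}}$ subject to
\begin{equation}\label{blocks}
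\sum_{S\subseteq S'\subseteq U}(-1)^{|S'\setminus S|}A_{S'}(y)\succeq0\qquad(S\subseteq U\subseteq C,\ |U|\le t-1).
\end{equation}
The value $L^t(C)$ is non-increasing in $t$, and $L^1(C)=\vartheta(C)\le|C|$. Level $t$ of the Lasserre hierarchy lies between $\alpha(C)$ and $L^t(C)$. Our upper bound rests on three standard properties.

\begin{lem}\label{rules}
For $t\ge1$ and $B\subseteq C\subseteq\F$,
\begin{enumerate}
\item[(a)] $L^t(C)\le L^t(B)+L^t(C\setminus B)$,
\item[(b)] $L^{t+1}(C)\le1+\max_{a\in C}L^t(C_a)$,
\item[(c)] $L^t(C)\le1+\lambda_1(C)$.
\end{enumerate}
\end{lem}

\begin{proof}
A feasible solution restricts to a feasible solution on each subset, which gives (a). For a feasible $y$, put $X=(y_{\{a,b\}})_{a,b}$ and $z=\operatorname{tr}X$. From $A_\emptyset(y)\succeq0$ we get $X\succeq0$ and $z^2\le\sum_{a,b}X_{ab}$. Since $X$ vanishes on edges, this sum is $\langle I+\Sigma_C,X\rangle\le(1+\lambda_1(C))z$, which gives (c).

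Now let $y$ be feasible at level $t+1$. If $X_{aa}>0$, then $S\mapsto y_{S\cup\{a\}}/X_{aa}$ is feasible for $C_a$ at level $t$. If $X_{aa}=0$, then row $a$ of $X$ vanishes. In both cases this row has sum at most $X_{aa}(1+L^t(C_a))$, and (b) follows.
\end{proof}

Part (b) extends to arbitrary graphs the passage to the local graph on which the VTESH is based.

\subsection{Exact subgraph hierarchies}

For a graph $G$, the ESH bound $z_k(G)$ is the maximum of $\sum_ax_a$ over all $(x,X)$ such that $X\succeq xx^T$, $\operatorname{diag}X=x$, $X$ vanishes on edges, and the following holds. For every set $I$ of at most $k$ vertices, the principal submatrix $X_I$ is a convex combination of matrices $\xi\xi^T$, where $\xi$ runs over the incidence vectors of stable subsets of $I$.

The VTESH bound is $z'_k(P_p)=1+z_k((\F)_0)$. Gaar and Pucher~\cite{GP} proved that $z'_k(P_p)\le z_k(P_p)$ for all $k$.

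\section{Neighbors in small vertex sets}\label{density}

Fix $\eta=10^{-8}$. In this section we show that for any two sets of size at least $p^{0.45}$, some vertex of the first is adjacent to an $\eta$-fraction of the second. Cochrane's theorem~\cite{Coc} provides one edge, which is not enough for us.

We take from~\cite{Coc} the idea of applying Stepanov's method to products indexed by a grid, with polynomial multipliers, and the use of Lemma~\ref{design}. His grid has dimension two. To tolerate a constant fraction of exceptions, we use a random grid of dimension about $\log p$, for which we need a different independence argument.

In this section, $K=\F(T)$, $\partial=d/dT$, and
\begin{gather*}
E=\lfloor p^{0.43}\rfloor,\quad e=\lfloor E/100\rfloor,\quad N=400E,\quad m=\lceil0.14\log_2p\rceil,\quad J=2^mN/4,\\
\varepsilon=p^{-0.005},\quad h=(p-1)/2,\quad\sigma_0=-h+e,\quad\sigma=-h-e.
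\end{gather*}
Thus $J=\Theta(p^{0.57})$. No integer within distance $p/4$ of $\sigma$ or $\sigma_0$ is divisible by $p$.

\subsection{Orders of vanishing}

The first lemma is a case of a bound of Guruswami and Kopparty~\cite{GK}.

\begin{lem}\label{design}
Let $0\ne g\in\F[T,v]$ with $\deg_Tg<D'\le p$ and $\deg_vg<E'$, and let $\ell'>E'$. Then $(T-b)^{\ell'}$ divides $g(T,b)$ for at most $E'+E'D'/(\ell'-E')$ elements $b\in\F$.
\end{lem}

\begin{proof}
The coefficients of $g$, as a polynomial in $v$, span a subspace of $\F[T]$ of dimension at most $E'$. Choose a basis with distinct degrees. Its Wronskian has degree less than $E'D'$. It is nonzero, because its leading coefficient is a nonzero multiple of the Vandermonde determinant of these degrees.

We have $g(T,b)=0$ for fewer than $E'$ elements $b$. For every other $b$, we can include $g(T,b)$ in a basis. If $(T-b)^{\ell'}$ divides it, then the Wronskian vanishes at $b$ to order at least $\ell'-E'$.
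\end{proof}

Given $n$ and $\ell$, an \emph{operator} is an expression $H=\sum_{r<4\ell}q_r\partial^r$ with row vectors $q_r$ of length $n$. It maps $F\in K^n$ to $\sum_rq_r\partial^rF$. Order its $4n\ell$ entries first by $r$ and then by coordinate. The last nonzero entry is the \emph{leading entry}, and its place is the \emph{leading position}.

\begin{lem}\label{local}
Let $\ell\le p/50$ be even, $b\in\F$ and $x=T-b$. Let $F_u\in K^n$, $u\in\Omega$, have no pole at $b$, and suppose that they span a subspace of codimension $\kappa$ in $(\F[x]/x^\ell)^n$ over $\F$. Let $H_1,\dots,H_\mu$ be operators with entries in $\F[T]$ and distinct leading positions, whose leading entries vanish at $b$ to order less than $\ell/2$. Then the vectors $(H_\nu(x^\sigma F_u))_{u\in\Omega}$ have rank at least $\mu/12-\kappa$ over $K$.
\end{lem}

\begin{proof}
Let $\varrho$ be this rank. The operators $x^iH_\nu$ with $0\le i<\ell/2$ span an $\F$-space $\mathcal X$ of dimension $\mu\ell/2$. Consider on $\mathcal X$ the map
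\[
H\longmapsto\bigl(x^{-\sigma}H(x^\sigma F_u)\bigr)_u\pmod{x^{2\ell}}.
\]
Before reduction, its values lie in a $K$-space of dimension $\varrho$ and have poles of order less than $4\ell$ at $b$. Hence its image has $\F$-dimension at most $6\ell\varrho$. It remains to show that its kernel has dimension at most $6\ell\kappa$.

Give $x^i\partial^r$ the weight $r-i$, and let $k$ be the largest weight occurring in a nonzero $H\in\mathcal X$. The leading entry of $H$ vanishes at $b$ to order less than $\ell$. Therefore $H$ has order less than $k+\ell$, and $-\ell<k<4\ell$. Write the part of weight $k$ as
\[
\sum_{\max\{0,k\}\le r<k+\ell}c_rx^{r-k}\partial^r,\qquad\text{and put}\qquad\pi(j)=\sum_rc_r(\sigma+j)_r.
\]
For $0\le j<\ell$, the vector $\pi(j)$ is the nonzero scalar $(\sigma+j)_{\max\{0,k\}}$ times a polynomial in $j$ of degree less than $\ell$. So $\pi(0),\dots,\pi(\ell-1)$ determine the $c_r$.

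Let $Y_j$ be the space of all $y\in\F^n$ such that the $\F$-span of the $F_u$ contains a function $F=x^jy+O(x^{j+1})$. Then $\sum_{j<\ell}\operatorname{codim}Y_j=\kappa$. For such a function,
\[
x^{-\sigma}H(x^\sigma F)=\pi(j)y\,x^{j-k}+O(x^{j-k+1}),
\]
and $j-k<2\ell$. If $H$ is in the kernel, then $\pi(j)$ annihilates $Y_j$ for every $j<\ell$. Thus, when the kernel is filtered by weight, each of the fewer than $5\ell$ quotients has dimension at most $\kappa$.
\end{proof}

\subsection{Independence on random grids}

For a grid $\Omega=B_0\times\dots\times B_i\subseteq\F^{i+1}$ and $u\in\Omega$, put
\[
f_u=\prod_{\nu=0}^i(T-u_\nu),\qquad\Phi_u=(T-u_0)^{\sigma_0}\prod_{\nu=1}^i(T-u_\nu)^\sigma.
\]
A set $\mathcal M$ of monomials in $u_1,\dots,u_i$ is \emph{$\ell$-independent on $\Omega$} if the vectors $(M(u)\partial^r\Phi_u)_{u\in\Omega}$, for $M\in\mathcal M$ and $0\le r<\ell$, are linearly independent over $K$. We now show that one more random coordinate doubles $\ell$.

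\begin{lem}\label{step}
Let $B\subseteq\F$ with $|B|\ge p^{0.45}$, let $0\le i<m$ and $\ell=2^iN$. Let $\mathcal M$ be a set of $n\ge1$ monomials that is $\ell$-independent on $\Omega=B_0\times\dots\times B_i$, where $|B_\nu|\le N$. Let $B_{i+1}$ be the set of values of $N$ independent uniform samples from $B$. With probability at least $1/2$, at least $(1-804\varepsilon)nE$ of the monomials $Mu_{i+1}^j$, with $M\in\mathcal M$ and $0\le j<E$, form a $2\ell$-independent set on $\Omega\times B_{i+1}$.
\end{lem}

\begin{proof}
Write $v=u_{i+1}$ and $F_u=(M(u)\Phi_u)_{M\in\mathcal M}\in K^n$.

\emph{Step 1: the codimension is usually small.} For $b\notin B_0\cup\dots\cup B_i$, let $\kappa_b$ be the codimension in Lemma~\ref{local}. For other $b$, put $\kappa_b=n\ell$.

The matrix with columns $(\partial^rF_u)_{r<\ell}$ has a nonzero minor of order $n\ell$. Multiplying column $u$ by $f_u^\ell/\Phi_u$ turns this minor into a polynomial of degree at most $(m+1)n\ell^2$. Fix $b$ outside the sets $B_\nu$. In the $\F$-span of the $n\ell$ selected functions $F_u$, choose a basis adapted to the order of vanishing at $b$. Each order occurs at most $n$ times, and at least $\kappa_b$ of the orders are at least $\ell$. So the orders sum to at least $n\binom\ell2+\kappa_b^2/(2n)$, and the minor vanishes at $b$ to order at least $\kappa_b^2/(2n)$. By the Cauchy--Schwarz inequality, a uniform $b\in B$ satisfies
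\begin{equation}\label{kappa}
\mathbb E\,\kappa_b\le n\ell\left(\sqrt{\frac{2(m+1)}{|B|}}+\frac{(m+1)N}{|B|}\right)\le\varepsilon n\ell.
\end{equation}

\emph{Step 2: adding one point.} For an operator $H$ with entries in $K[v]$, put
\[
H[b]=\bigl(H|_{v=b}((T-b)^\sigma F_u)\bigr)_{u\in\Omega}.
\]
Fix $B'\subseteq B$. Let $\mathcal H_j$ be the $K$-space of all such $H$ with $\deg_vH<j$ and $H[b]=0$ for every $b\in B'$. Let $\Delta_j=\Delta_j(B')$ be its dimension, which is zero for $j\le0$. With $w=\lceil\varepsilon E\rceil$, we claim that for $1\le j\le E$ and uniform $b\in B$,
\begin{equation}\label{drift}
\mathbb E\,\Delta_j(B'\cup\{b\})\le\Delta_j-\frac{\Delta_j-\Delta_{j-w}}{96w}+2\varepsilon n\ell.
\end{equation}

The space $\mathcal H_j$ is defined by $k=4n\ell j-\Delta_j$ linear equations. After rescaling as in Step~1, their coefficients are polynomials of degree at most $g=4(m+1)\ell$. Put $D=\lceil g/\varepsilon^2\rceil$, so that $2D\le p$. The solutions that are polynomial in $T$ of degree less than $D$ form an $\F$-space of dimension at least
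\[
4n\ell jD-k(D+g)\ge(\Delta_j-4\varepsilon^2n\ell E)D.
\]
Hence their $K$-span $\mathcal U$ has dimension at least $\Delta_j-4\varepsilon^2n\ell E$. Among these solutions, choose a maximal family $G_1,\dots,G_\rho$ that is independent over $K(v)$. Filtering by degree in $v$ gives $\dim\mathcal U\le\Delta_{j-w}+w\rho$. Therefore
\begin{equation}\label{rho}
\rho\ge(\Delta_j-\Delta_{j-w})/w-4\varepsilon n\ell.
\end{equation}

The operators $T^\alpha v^\beta G_\nu$ with $0\le\alpha<D$ and $0\le\beta<E$ span an $\F$-space of dimension $\rho DE$. Each entry ranges over a space of dimension at most $4DE$. So this span contains at least $\rho/4$ operators with distinct leading positions. By Lemma~\ref{design}, each of their leading entries becomes divisible by $(T-b)^{\ell/2}$ at $v=b$ for at most
\[
2E+16ED/\ell=O(p^{0.44}\log p)\le|B|/2
\]
elements $b$. Let $\mu_b$ count the operators for which this does not happen at $b$. Then $\mathbb E\,\mu_b\ge\rho/8$.

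The vectors $H[b]$ of these operators lie in the $K$-span of the $G_\nu[b]$. Hence Lemma~\ref{local} gives
\[
\Delta_j-\Delta_j(B'\cup\{b\})=\dim_K\{H[b]:H\in\mathcal H_j\}\ge\mu_b/12-\kappa_b.
\]
For $b\in B_0\cup\dots\cup B_i$ this holds because the right-hand side is negative. Now \eqref{kappa} and \eqref{rho} imply \eqref{drift}.

\emph{Step 3: adding all points.} Let $Z$ be binomial with $N$ trials and success probability $1/(96w)$. Its mean is at least $4E/w$, so Chebyshev's inequality gives $\Pr(Z<E/w)\le\varepsilon$. Iterating \eqref{drift}, starting from $\Delta_j(\emptyset)\le4n\ell E$, we obtain
\[
\mathbb E\,\Delta_E(B_{i+1})\le4n\ell E\Pr(E-wZ>0)+2\varepsilon n\ell N\le804\varepsilon n\ell E.
\]
Thus $\Delta_E(B_{i+1})\le1608\varepsilon n\ell E$ with probability at least $1/2$.

On the new grid, order the vectors $(M'(u)\partial^r\Phi_u)_u$ with $r<4\ell$ first by $r$ and then by $M'=Mv^j$. Exactly $\Delta_E(B_{i+1})$ of them depend on earlier ones. If the vector indexed by $(r,M')$ does, then by differentiation so does the one indexed by $(r+1,M')$. So at most $\Delta_E(B_{i+1})/(2\ell)\le804\varepsilon nE$ monomials $M'$ have a dependent vector with $r<2\ell$. The remaining monomials are $2\ell$-independent.
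\end{proof}

\subsection{The density bound}

\begin{thm}\label{dense}
Let $A,B\subseteq\F$ with $|A|,|B|\ge p^{0.45}$. Then some $a\in A$ has at least $\eta|B|$ neighbors in $B$.
\end{thm}

\begin{proof}
Suppose not, and multiply both sets by a non-square. Call $b$ \emph{exceptional} for $a$ if $\chi(a-b)\ne1$. Each $a\in A$ now has at most $2\eta|B|$ exceptional elements in $B$.

\emph{Step 1: the grid.} Let $B_0$ be a random $N$-subset of $B$. The set $\{1\}$ is $N$-independent on $B_0$, by a Vandermonde determinant. Choose $B_1,\dots,B_m$ successively by Lemma~\ref{step}. At each choice, Chernoff's bound shows that with probability $1-o(1)$ the new set has at most $4\eta N\le e/100$ exceptional elements for every $a\in A$. We choose the sets with this property as well.

Let $\Omega=B_0\times\dots\times B_m$. Let $\mathcal V(E',R)$ be the $K$-span of the vectors $(M(u)\partial^r\Phi_u)_{u\in\Omega}$, where $r<R$ and $M$ is a monomial of degree less than $E'$ in each of $u_1,\dots,u_m$. By construction,
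\begin{equation}\label{almost}
\dim\mathcal V(E,4J)\ge(1-804m\varepsilon)\,4JE^m.
\end{equation}
This also forces $|B_i|\ge E/2$ for every $i$.

\emph{Step 2: independence.} We claim that $(G(u))_u\notin\mathcal V(2e,2J)$ for every nonzero $G\in K[u_0,\dots,u_m]$ of degree less than $e$ in each variable.

Otherwise $G(u)=H(u)\Phi_u$ on $\Omega$, for some $H\in K[u_1,\dots,u_m][\partial]$ of order less than $2J$ and of degree less than $2e$ in each $u_i$. Since $|B_i|\ge e$, the polynomial $G$ does not vanish on $\Omega$, so $H\ne0$. Consider the products $M\partial^rH$, where $r<2J$ and $M$ is a monomial of degree less than $E-2e$ in each of $u_1,\dots,u_m$. They are linearly independent over $K$, because the operator ring has no zero divisors. Applied to $\Phi_u$, they give the vectors $(M(u)\partial^rG(u))_u$, which span a space of dimension at most $eE^m$. Comparing with \eqref{almost}, we find
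\[
2J(E-2e)^m-eE^m\le3216\,m\varepsilon JE^m.
\]
This is impossible, since $(1-2e/E)^m\ge0.98^m\ge p^{-0.0045}$, while $e/J$ and $m\varepsilon$ are $O(p^{-0.005}\log p)$.

\emph{Step 3: removing the multipliers in $u_0$.} Let $\mathcal Q\subseteq\F[u_0,\dots,u_m]$ be the space of polynomials of degree less than $e$ in each variable. We claim that
\begin{equation}\label{incl}
(Q(u)\partial^rf_u^{-h})_u\in\mathcal V(2e,2J)\qquad(Q\in\mathcal Q,\ r<J).
\end{equation}
For $0\le k\le e$, let $\mathcal Y_k$ be the $K$-span of the vectors
\[
\Bigl((T-u_0)^{-k}\prod_{i=1}^m(T-u_i)^{j_i}\,\Phi_u\Bigr)_u,\qquad k\le j_i<2e.
\]
Then $\mathcal Y_0=\mathcal V(2e,1)$. The product rule and $\sigma_0-k\ne0$ give $\mathcal Y_{k+1}\subseteq\mathcal Y_k+\partial\mathcal Y_k$. Hence $\mathcal Y_k\subseteq\mathcal V(2e,k+1)$. Expanding $Q$ in the $T-u_i$ shows that $(Q(u)f_u^{-h})_u\in\mathcal Y_1+\dots+\mathcal Y_e$, and \eqref{incl} follows.

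\emph{Step 4: counting zeros.} For $Q\in\mathcal Q$ and $r<J$, the vectors
\[
W_{Q,r}=(Q(u)f_u^{h+J}\partial^rf_u^{-h})_u,\qquad V_Q=(Q(u)f_u^{h+J})_u
\]
have polynomial entries of degree at most $(m+1)J$ and $(m+1)p$, respectively. Let the columns of $W$ be a basis of the $\F[T]$-module generated by the $W_{Q,r}$. By \eqref{incl}, there are at most $2J(2e)^m$ columns. Let $V$ have the columns $V_Q$, where $Q$ runs over a basis of $\mathcal Q$.

By Steps~2 and~3, the matrix $(W\mid V)$ has independent columns. Let $\Theta$ be a nonzero maximal minor. Replacing $W$ by a maximal independent family of the $W_{Q,r}$ multiplies $\Theta$ by a nonzero polynomial. Consequently,
\[
\deg\Theta\le(m+1)\bigl(2J^2(2e)^m+pe^{m+1}\bigr).
\]

Fix $a\in A$. The polynomials $Q\in\mathcal Q$ that are divisible by $u_i-b$, for all $i$ and all exceptional $b\in B_i$, form a space of dimension at least $(0.99e)^{m+1}$. For such $Q$ and every $u\in\Omega$, either $Q(u)=0$ or $f_u(a)^h=1$. In the latter case, Taylor's formula gives $1\equiv\sum_{r<J}(a-T)^r\partial^rf_u^{-h}/r!$ modulo $(T-a)^J$. Therefore
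\[
V_Q\equiv\sum_{r<J}\frac{(a-T)^r}{r!}W_{Q,r}\pmod{(T-a)^J}.
\]
Column operations now show that $\Theta$ vanishes at $a$ to order at least $J(0.99e)^{m+1}$. Summing over $a\in A$ gives
\[
0.99^{m+1}|A|\le(m+1)\bigl(2^{m+1}J/e+p/J\bigr)=O(p^{0.43}\log p).
\]
The left-hand side is at least $p^{0.44}$, a contradiction.
\end{proof}

\section{The block-diagonal hierarchy for Paley graphs}\label{block}

\subsection{The effect of fixing a vertex}

Theorem~\ref{dense} shows that fixing a vertex usually makes the graph smaller.

\begin{lem}\label{shrink}
Every $C\subseteq\F$ has a subset $D(C)$ with $|D(C)|<p^{0.45}$ such that $|C_a|\le(1-\eta)|C|$ for all $a\in C\setminus D(C)$. Consequently, for all $t\ge1$ and $u\ge0$,
\[
L^{t+u}(C)\le2up^{0.45}+\max\{L^t(C'):C'\subseteq C,\ |C'|\le(1-\eta)^u|C|\}.
\]
\end{lem}

\begin{proof}
If $|C|<p^{0.45}$, take $D(C)=C$. Otherwise take the vertices of $C$ with fewer than $\eta|C|$ neighbors in $C$ and apply Theorem~\ref{dense}. The inequality follows from Lemma~\ref{rules}(a) and (b) by induction on $u$.
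\end{proof}

On its own, Lemma~\ref{shrink} needs a number of levels of order $\log p$ just to reach $\sqrt p$. The next lemma is the key to doing better. It shows that fixing a vertex usually shrinks all but $k$ of the $d$ largest eigenvalues.

\begin{lem}\label{contract}
Let $C\subseteq\F$, let $1\le d\le p$ and $k\ge0$ be integers, and let $\nu>0$. There is a set $B\subseteq C$ with
\[
|B|\le\frac d\nu+3\bigl(p\nu^2+\sqrt p\bigr)\Bigl(\frac{9d}{k+1}\Bigr)^4
\]
such that, for all $a\in C\setminus B$ and $1\le i\le d+1$,
\[
\lambda_{i+k}\bigl((C\setminus B)_a\bigr)\le\tfrac23\lambda_i(C)+\tfrac13\lambda_{d+1}(C).
\]
\end{lem}

\begin{proof}
Let $v_1,\dots,v_d$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $\Sigma_C$. Write $\lambda_i=\lambda_i(C)$ and put
\[
P=\sum_{i\le d}v_iv_i^T,\qquad\Pi=\sum_{i\le d}(\lambda_i-\lambda_{d+1})v_iv_i^T.
\]
Then $\Sigma_C\preceq\lambda_{d+1}I+\Pi$. The set $B'=\{b\in C:P_{bb}>\nu\}$ has at most $d/\nu$ elements.

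Let $D_a$ be the diagonal matrix with entries $\chi(a-b)$ for $b\in C\setminus B'$ and zeros elsewhere. With $b,b'$ ranging over $C\setminus B'$,
\[
\|PD_aP\|_F^2=\sum_{b,b'}P_{bb'}^2\chi(a-b)\chi(a-b')\le\sum_b\Bigl|\sum_{b'}P_{bb'}^2\chi(a-b')\Bigr|.
\]
For fixed $b$, the weights $w_{b'}=P_{bb'}^2$ satisfy $\|w\|_1\le P_{bb}$ and $w_{b'}\le P_{bb}P_{b'b'}\le\nu P_{bb}$. Hence $\|w\|_2^2\le\nu P_{bb}^2$. Observation~\ref{weil}, Minkowski's inequality and $\operatorname{tr}P=d$ give
\[
\sum_a\|PD_aP\|_F^8\le3(p\nu^2+\sqrt p)\,d^4.
\]
Let $B$ consist of $B'$ and all $a\in C$ with $\|PD_aP\|_F^2\ge(k+1)/9$. It has the stated size.

Let $a\in C\setminus B$ and $C'=(C\setminus B)_a$. At most $k$ eigenvalues of $-PD_aP$ exceed $1/3$, and $I_{C'}\preceq(I-D_a)/2$. So $PI_{C'}P\preceq\frac23P+Z$ for some $Z\succeq0$ of rank at most $k$. It follows that
\[
\Pi^{1/2}I_{C'}\Pi^{1/2}\preceq\tfrac23\Pi+\Pi^{1/2}Z\Pi^{1/2}.
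\]
The left-hand side has the same eigenvalues as $I_{C'}\Pi I_{C'}$. By Weyl's inequality, the $(i+k)$-th largest of them is at most $\frac23(\lambda_i-\lambda_{d+1})$. Since $\Sigma_{C'}\preceq\lambda_{d+1}I+I_{C'}\Pi I_{C'}$, the claim follows.
\end{proof}

\subsection{Exponential decay}

We apply Lemma~\ref{contract} at $O(\log\log p)$ scales at once. The exceptional set at one scale will be so small that this scale no longer matters for it. Hence we pass to an exceptional set only $O(\log\log p)$ times.

\begin{prop}\label{upper}
Let $1\le t\le\log p$ and $s=\lfloor\eta t/300\rfloor$. Then
\[
L^t(P_p)\le(\log p)^{270}(7/8)^s\sqrt p.
\]
\end{prop}

\begin{proof}
If $s<\log\log p$, this follows from $L^t(P_p)\le\sqrt p$. So let $s\ge\log\log p$, and put
\[
\theta=(5/6)^s,\qquad Y=2^s,\qquad u=\lceil100s/\eta\rceil.
\]
Then $Y\le p^{1/1000}$, $(1-\eta)^u\le Y^{-144}$ and $2up^{0.45}\le\theta\sqrt p/2$.

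\emph{Step 1: the scales.} Let $k_0=0$ and $k_1=Y^{30}$. As long as $k_j<p/Y^{30}$, with $j\ge1$, define
\[
y_j=\min\{k_j,p/k_j\}^{1/30},\qquad k_{j+1}=k_j\lceil y_j\rceil.
\]
Note that $y_j\ge Y$. Let $R$ be the first index with $k_R\ge p/Y^{30}$. While $k_j\le\sqrt p$, each step multiplies $\log k_j$ by at least $31/30$. Afterwards, each step multiplies $\log(p/k_j)$ by at most $29/30$. Hence $R\le70\log\log p\le70s$.

For $0\le r\le R$ and $0\le\tau\le s$, say that $C$ has \emph{type} $(r,\tau)$ if $|C|\le\theta\sqrt{pk_r}$ and
\begin{equation}\label{profile}
\lambda_{\tau k_j+1}(C)\le2^{R-j}(5/6)^\tau\sqrt p\qquad(0\le j\le R).
\end{equation}
By Observation~\ref{eig}, condition \eqref{profile} always holds for $\tau=0$, and it passes to subsets.

\emph{Step 2: splitting a set.} Let $C$ have type $(r,\tau)$ with $r\ge1$ and $\tau<s$. For each $0\le j<r$, apply Lemma~\ref{contract} with $k=k_j$ and $d=sk_{j+1}\le p$, and call the resulting set $B_j$.

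For $j=0$ we take $\nu=p^{-1/4}$ and obtain $|B_0|\le Y^{121}\sqrt p$. Lemma~\ref{shrink} then gives
\begin{equation}\label{leaf}
L^{u+1}(B_0)\le2up^{0.45}+Y^{-23}\sqrt p\le\theta\sqrt p.
\end{equation}
For $j\ge1$ we take $\nu=(k_j/p)^{1/3}$. Both $k_j/\nu=p\nu^2$ and $\sqrt p$ are at most $y_j^{-5}\sqrt{pk_j}$, and $d\le2sy_jk_j$. Therefore
\[
|B_j|\le\bigl(2sy_j+6(18sy_j)^4\bigr)y_j^{-5}\sqrt{pk_j}\le7(18s)^4\,2^{-s}\sqrt{pk_j}.
\]
As $R\le70s$ and $s$ is large, $B=(B_1\cup\dots\cup B_{r-1})\setminus B_0$ has at most $\theta\sqrt{pk_{r-1}}$ elements. So $B$ has type $(r-1,\tau)$.

Let $C'=C\setminus(B_0\cup B)$ and $a\in C'$. We claim that $C'_a$ has type $(r,\tau+1)$. For $j<r$, Lemma~\ref{contract} with $i=\tau k_j+1$ gives
\begin{align*}
\lambda_{(\tau+1)k_j+1}(C'_a)&\le\tfrac23\lambda_{\tau k_j+1}(C)+\tfrac13\lambda_{\tau k_{j+1}+1}(C)\\
&\le\bigl(\tfrac23+\tfrac16\bigr)2^{R-j}(5/6)^\tau\sqrt p.
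\end{align*}
For $j\ge r$, Observation~\ref{eig} bounds the same eigenvalue by $|C|/\sqrt{k_r}\le\theta\sqrt p$. This proves the claim.

\emph{Step 3: the recursion.} Put $\beta=2^{R+1}\theta\sqrt p$. We show by induction on $s-\tau+r$ that every $C$ of type $(r,\tau)$ satisfies
\begin{equation}\label{rec}
L^{u+1+s-\tau}(C)\le\left(2\binom{s-\tau+r}{r}-1\right)\beta.
\end{equation}
If $r=0$, then $C$ is empty. If $\tau=s$, use Lemma~\ref{rules}(c) and \eqref{profile} with $j=0$. Otherwise, Lemma~\ref{rules}(a) and (b), together with \eqref{leaf}, give
\[
L^{u+1+s-\tau}(C)\le\theta\sqrt p+1+L^{u+1+s-\tau}(B)+\max_{a\in C'}L^{u+s-\tau}(C'_a).
\]
Since $\theta\sqrt p+1\le\beta$, Step~2 and Pascal's rule yield \eqref{rec}.

Every set of size at most $pY^{-144}$ has type $(R,0)$, and $t\ge2u+s+1$. So Lemma~\ref{shrink} and \eqref{rec} imply
\[
L^t(P_p)\le2up^{0.45}+2\binom{s+R}{R}\beta\le5\cdot2^R\binom{s+R}{R}\theta\sqrt p.
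\]
Finally, $\binom{s+R}{R}\le(21/20)^s21^R$ by the binomial theorem. The bound is therefore at most $5\cdot42^R(7/8)^s\sqrt p$, and $5\cdot42^R\le(\log p)^{270}$.
\end{proof}

\subsection{The decay is at most exponential}

For the converse we use the solution of Feige and Krauthgamer~\cite{FK}. We recall that a bound of this kind for fixed $t$ has also been announced by Kobzar and coauthors, and we claim no novelty for it.

\begin{prop}\label{lower}
For $1\le t\le\log p$ we have $L^t(P_p)\ge\sqrt p/(5t\,3^t)$.
\end{prop}

\begin{proof}
Let $\gamma=1/(5t)$ and $\rho_j=3^{j-t}\gamma/\sqrt p$. For stable $S$, put $y_S=\rho_0\cdots\rho_{|S|-1}$. The objective value is $p\rho_0$, as required.

To verify \eqref{blocks}, we may assume that $S$ is stable. Rows indexed by vertices of $S$ repeat the row indexed by $\emptyset$. Rows indexed by $U\setminus S$ or by neighbors of $S$ vanish. So it suffices to test vectors $(w_0,w)$ with $w$ supported on the remaining vertices.

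Let $S\subseteq S'\subseteq U$ with $S'$ stable of size $j$. Let $w'$ be the restriction of $w$ to the vertices with no neighbor in $S'$, and let $\omega$ be the sum of its entries. The quadratic form of $A_{S'}(y)/y_{S'}$ equals
\[
w_0^2+2\rho_jw_0\omega+\tfrac32\rho_j^2\omega^2+\rho_j\|w'\|_2^2+\tfrac32\rho_j^2\,w'^T(\Sigma-I)w'.
\]
For $S'=S$, this is at least $(w_0^2+\rho_{|S|}\|w\|_2^2)/3$. Since $\omega^2\le p\|w\|_2^2$, its absolute value is always at most $2w_0^2+4\gamma^2\|w\|_2^2$. Moreover,
\[
\sum_{S\subsetneq S'\subseteq U}y_{S'}\le y_S\rho_{|S|}\sum_{i\ge1}t^i\rho_t^{i-1}\le2t\rho_{|S|}y_S.
\]
As $4t\rho_{|S|}\le1/3$ and $8t\gamma^2\le1/3$, the term $S'=S$ dominates all the others together.
\end{proof}

Propositions~\ref{upper} and~\ref{lower} give our main result.

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that, for all sufficiently large primes $p\equiv1\pmod4$ and all $1\le t\le\log p$,
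\[
\frac{\sqrt p}{5t\,3^t}\le L^t(P_p)\le(\log p)^C\,2^{-ct}\sqrt p.
\]
In particular, there is a constant $C'$ such that $L^t(P_p)=2^{-\Theta(t)}\sqrt p$ for $C'\log\log p\le t\le\log p$. The upper bound also holds for level $t$ of the Lasserre hierarchy.
\end{thm}

\section{The exact subgraph hierarchies for Paley graphs}\label{exact}

We now turn to the ESH and the VTESH. The lower bound below adapts the decomposition into stable sets of size at most two from~\cite{GP}. The upper bound combines Lemma~\ref{shrink} with the counting method of Kleitman and Winston~\cite{KW}, in the manner of Alon and R\"odl~\cite{AR}.

\begin{thm}\label{esh}
There is an absolute constant $C$ such that, for $1\le k\le p^{0.52}$,
\[
\min\Bigl\{\frac{\sqrt p}2,\frac p{4k}\Bigr\}\le z'_k(P_p)\le z_k(P_p)\le\min\Bigl\{\sqrt p,\frac{Cp\log p}k\Bigr\}.
\]
\end{thm}

\begin{proof}
The local graph $(\F)_0$ has $n=(p-1)/2$ vertices, and its complement is regular of degree $r=(p-5)/4$. By interlacing, the adjacency matrix $\overline A$ of this complement has no eigenvalue below $-(\sqrt p+1)/2$. Put
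\[
\delta=\min\{1/k,\,2/(\sqrt p+1)\},\qquad\xi=(1+\delta r)/n,\qquad X=\xi(I+\delta\overline A),
\]
and $x=\operatorname{diag}X$. The matrix $X-xx^T$ annihilates the all-ones vector and is positive semidefinite on its orthogonal complement.

In a set of at most $k$ vertices, give each stable pair the weight $\xi\delta$. Give each vertex the weight $\xi$ minus the weights of the pairs containing it, which is non-negative because $k\delta\le1$. The total weight is at most $k\xi\le(k+r)/n\le1$, and the rest goes to the empty set. So $(x,X)$ is feasible, and $z'_k(P_p)\ge2+\delta r$. This gives the lower bound.

For the upper bound, let $S$ be a stable set and start with $W=\F$. While there is a vertex $a\in S\cap(W\setminus D(W))$, choose one and replace $W$ by $(W\setminus D(W))_a$. By Lemma~\ref{shrink}, at most $u=\lceil\eta^{-1}\log p\rceil$ vertices are chosen. The set $S$ lies in the union of the chosen vertices and the sets $D(W)$ that occurred. This union has size at most $p^{0.46}$ and is determined by the sequence of choices. So there are at most $(p+1)^u$ such unions.

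A random $k$-set meets a given union in at least $100u$ vertices with probability at most $(kp^{-0.54})^{100u}\le p^{-2u}$. Hence some $k$-set $I$ has $\alpha(I)\le100u$. Every feasible solution at level $k$ satisfies $\sum_{a\in I+b}x_a\le100u$ for all $b\in\F$. Summing over $b$ gives $z_k(P_p)\le100up/k$.
\end{proof}

Together, Theorems~\ref{main} and~\ref{esh} give an asymptotic answer to the comparison question of~\cite{GP}.

\begin{cor}
Fix a sufficiently small $\gamma>0$. The first level with value at most $p^{1/2-\gamma}$ is $\Theta(\log p)$ for the block-diagonal hierarchy, and it is $p^{1/2+\gamma+o(1)}$ for both the ESH and the VTESH.
\end{cor}

\section{Conclusions and open questions}\label{conclusion}

We have shown that SDPs of size $p^{O(\log\log p)}$ from the block-diagonal hierarchy improve on $\vartheta(P_p)$ by an unbounded factor, and that the gain is exponential in the level up to level $\log p$. Exact subgraph constraints need polynomially large subgraphs to achieve an unbounded gain, even after one vertex has been fixed.

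These results concern the strength of the relaxations, and they do not improve Cochrane's bound on $\alpha(P_p)$. They are also purely asymptotic, since our constants are far too weak for the orders reached in computations.

The main open question is whether the factor $(\log p)^C$ in Theorem~\ref{main} can be removed. Our upper bound says nothing at a fixed level, and in particular it does not explain the value $\sqrt{p/2}$ observed in~\cite{MMP}. The factor comes from the $O(\log\log p)$ scales in Proposition~\ref{upper}.

The true rate of decay is also unknown. Random graphs and Kunisky's conjecture both suggest $2^{-t/2}$. Finally, a factor $\log p$ remains in Theorem~\ref{esh}, and we expect the upper bound to give the correct order.

\begin{thebibliography}{99}

\bibitem{AARW} E.~Adams, M.~Anjos, F.~Rendl, and A.~Wiegele. A hierarchy of subgraph projection-based semidefinite relaxations for some NP-hard graph optimization problems. \emph{INFOR}, 53:40--48, 2015.

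\bibitem{AR} N.~Alon and V.~R\"odl. Sharp bounds for some multicolor Ramsey numbers. \emph{Combinatorica}, 25:125--141, 2005.

\bibitem{RS} A.~S. Bandeira, D.~Dmitriev, K.~Lucca, P.~Nizi\'c-Nikolac, and A.~R\"odder. Randomstrasse101: Open problems of 2025. arXiv:2603.29571.

\bibitem{Coc} A.~Cochrane. Breaking the square-root barrier for Paley cliques and bilinear character sums. arXiv:2612.36673.

\bibitem{FK} U.~Feige and R.~Krauthgamer. The probable value of the Lov\'asz--Schrijver relaxations for maximum independent set. \emph{SIAM Journal on Computing}, 32:345--370, 2003.

\bibitem{GP} E.~Gaar and D.~Pucher. The exact subgraph hierarchy and its vertex-transitive variant for the stable set problem for Paley graphs. arXiv:2412.12958.

\bibitem{GK} V.~Guruswami and S.~Kopparty. Explicit subspace designs. \emph{Combinatorica}, 36:161--185, 2016.

\bibitem{GLV} N.~Gvozdenovi\'c, M.~Laurent, and F.~Vallentin. Block-diagonal semidefinite programming hierarchies for 0/1 programming. \emph{Operations Research Letters}, 37:27--31, 2009.

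\bibitem{HP} B.~Hanson and G.~Petridis. Refined estimates concerning sumsets contained in the roots of unity. \emph{Proceedings of the London Mathematical Society}, 122:353--358, 2021.

\bibitem{IK} H.~Iwaniec and E.~Kowalski. \emph{Analytic Number Theory}. American Mathematical Society, 2004.

\bibitem{Kar} A.~A. Karatsuba. Arithmetic problems in the theory of Dirichlet characters. \emph{Russian Mathematical Surveys}, 63:641--690, 2008.

\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Mathematics}, 41:167--172, 1982.

\bibitem{KM} V.~A. Kobzar and K.~Mody. Revisiting block-diagonal SDP relaxations for the clique number of the Paley graphs. arXiv:2304.08615.

\bibitem{Kun} D.~Kunisky. Spectral pseudorandomness and the road to improved clique number bounds for Paley graphs. arXiv:2303.16475.

\bibitem{KY} D.~Kunisky and X.~Yu. A degree 4 sum-of-squares lower bound for the clique number of the Paley graph. arXiv:2211.02713.

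\bibitem{Las} J.~B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In \emph{Integer Programming and Combinatorial Optimization}, 293--303, 2001.

\bibitem{Lov} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory}, 25:1--7, 1979.

\bibitem{LS} L.~Lov\'asz and A.~Schrijver. Cones of matrices and set-functions and 0--1 optimization. \emph{SIAM Journal on Optimization}, 1:166--190, 1991.

\bibitem{MMP} M.~Magsino, D.~G. Mixon, and H.~Parshall. Linear programming bounds for cliques in Paley graphs. arXiv:1907.05971.

\end{thebibliography}

\end{document}
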